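# One random shift is not enough for universal consistency, but two random seeds are

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Teytaud, Gelly and Mary [TGM, Theorem 2.4] asserts that a well-distributed sequence, translated by one random vector, is a universally consistent sampler. We give no proof of it at full strength, because it is false. We show that (i) in every dimension, an explicit low-discrepancy sequence meets its hypotheses and defeats every learner; (ii) with convergence in mean instead of almost sure convergence, it holds for every dense sequence, by one use of Fubini's theorem; (iii) the almost sure conclusion holds for every dense sequence if the sampler has a second random seed; (iv) the original conclusion holds for Kronecker and van der Corput sequences.

## 1 Introduction to randomly shifted sampling

A cheap way to randomize a sequence $(y_i)$ in $[0,1)^d$ is to draw one uniform vector $s$ and query the target at $x_i=y_i+s \bmod 1$ [CP76]. Theorem 2.4 of [TGM] makes the following claim about this sampler.

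> **Claim.** If $(y_i)$ has dispersion $O(n^{-1/d})$ and discrepancy tending to $0$, then there is a learner whose outputs $f_n$ satisfy $\|f_n-f\|_2\to0$ almost surely, for every measurable target $f$ with values in $[0,1]$.

### 1.1 Limitations of the existing proof

The proof in [TGM] rests on Lemma 2.5 there, which asserts that for every measurable $E$, with $\mu$ the Lebesgue measure,

$$\frac1n\#\{i\le n:\ y_i+s\in E\}\to\mu(E)\quad\text{almost surely.}\tag{1}$$

To obtain (1), a Borel set is enclosed between two finite unions of rectangles of nearly equal measure. This is possible only for Jordan measurable sets. It fails, for example, for a nowhere dense closed set of positive measure.

Averages of translates are in fact known to diverge for some bounded functions. See [Rud64] for Riemann sums, [BBB94] for rationally independent translates, and [Bou88, ABJ+96, Kar12] for general methods. On the positive side, [HR23] proves convergence in mean for integration with a random shift. A strong law for scrambled nets is proved in [OR21], where it is noted that the method does not extend to shifted lattices.

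### 1.2 Limitations of known counterexamples

These divergence results concern linear averages, whereas the Claim allows any learner. A learner could discard data, or check new labels against old ones. Impossibility results for arbitrary measurable rules exist [Bla80, Nob99], but there the adversary chooses a whole stochastic process. Here the sampler is fixed and only the target can vary. We know of no earlier correction of the Claim.

Our counterexample borrows two devices from the divergence literature: Baire's theorem on the space of measurable sets [dJR79], and thin periodic stripes placed by Diophantine approximation (see [ABJ+96, Kar12]). The added step, which handles arbitrary learners, is Lemma 2.3.

### 1.3 Overview of results

- *Is one random shift enough?* No. Theorem 2.2 and Corollary 2.4 refute the Claim.
- *What remains true for the same sampler?* Convergence in mean always holds (Theorem 3.1). Almost sure convergence holds for some classical sequences (Theorem 3.3).
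- *Can the hypotheses and the almost sure conclusion both be kept?* Yes, by changing the sampler slightly (Theorem 3.2).

## 2 Mathematical elements of the counterexample

We identify $D=[0,1)^d$ with the torus. The dispersion $h_n$ is the largest sup-distance on the torus from a point to $\{y_1,\dots,y_n\}$. The discrepancy $\Delta_n$ is the supremum of $|\frac1n\#\{i\le n: y_i\in R\}-\mu(R)|$ over products of arcs $R$. Both are invariant under shifts. They agree with the versions on the cube used in [TGM] up to factors $2$ and $4^d$ respectively.

**Definition 2.1** *A **learner** maps points $x_1,\dots,x_n$ and labels $z_1,\dots,z_n$ to a function $f_n:D\to\mathbb R$. A sampler is **universally consistent (UC)** if some learner, given the labels $z_i=f(x_i)$, achieves $\|f_n-f\|_2\to0$ almost surely for every measurable $f:D\to[0,1]$.*

In [TGM], learners are computable. Our negative result assumes only that $f_n(x)$ is jointly measurable in $x$, the data, and an optional random seed independent of the sampler. Every sample point below is uniformly distributed, so changing a target on a null set almost surely changes no label. We may therefore take targets to be Borel.

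We write $x^{(1)}$ for the first coordinate of $x$, and $\langle t\rangle$ for the distance from $t$ to the nearest integer. We use Kronecker's theorem [HW79, Ch. XXIII]: if $1,\theta_1,\dots,\theta_L$ are linearly independent over $\mathbb Q$, the positive integer multiples of $(\theta_1,\dots,\theta_L)$ are dense modulo $1$.

**Theorem 2.2 (One random shift is not enough)** *If $1,y_1^{(1)},y_2^{(1)},\dots$ are linearly independent over $\mathbb Q$, then the sampler $x_i=y_i+s$, with $s$ uniform in $D$, is not UC.*

**Proof:** Suppose that some learner makes it UC. Say that the learner *raises an alarm* at time $n$ if $\int f_n^2>1/2$. On the target $1_E$ we have $\int f_n^2\to\mu(E)$ almost surely. Therefore:

**(A)** if $\mu(E)<1/2$, there are almost surely only finitely many alarms;

**(B)** if $\mu(E)>1/2$, there is almost surely an alarm at every large time.

We show that (A) and (B) are incompatible.

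- *Near some set, late alarms are uniformly unlikely.* Borel sets modulo null sets form a complete metric space under $\mu(E\triangle E')$. Let $p_N(E)$ be the probability of an alarm at some time $n\ge N$, on the target $1_E$.

  The first $L$ labels of $E$ and $E'$ differ with probability at most $L\,\mu(E\triangle E')$. So the probability of an alarm between times $N$ and $L$ is continuous in $E$. Since $p_N$ is its supremum over $L$, the sets $\{E:p_N(E)\le1/4\}$ are closed.

  By (A), they cover the nonempty open set $\{E:\mu(E)<1/2\}$. By Baire's theorem, one of them contains a ball. Hence there are $N$, $E_0$ and an integer $m\ge3$ such that
  $$p_N(E_0\cup M)\le1/4\quad\text{whenever }\mu(M)\le1/m.\tag{2}$$

- *Many disjoint blocks of labels can each force an alarm.* For a finite set $B$ of indices, the *$B$-forged run* gives $x_i$ the label $1$ if $i\in B$, and $1_{E_0}(x_i)$ otherwise.

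  Apply Lemma 2.3 below $m-1$ times. This gives deterministic times $N=n_0<n_1<\dots<n_{m-1}$ and sets $B_j\subset(n_{j-1},n_j]$ such that, for $1\le j<m$,
  $$\mathbb P(\text{the }B_j\text{-forged run raises an alarm at time }n_j)\ge1-\frac1{4m}.\tag{3}$$
  Let $B_0$ consist of the remaining indices in $[1,n_{m-1}]$.

- *One small set imitates all these forgeries.* Kronecker's theorem gives an integer $k\ge1$ with
  $$\Big\langle ky_i^{(1)}-\frac lm\Big\rangle<\frac1{8m}\qquad\text{for all }i\in B_l,\ 0\le l<m.$$
  Define
  $$M=\Big\{x:\langle kx^{(1)}\rangle<\frac1{2m}\Big\},\qquad I_j=\Big\{s:\Big\langle ks^{(1)}+\frac jm\Big\rangle<\frac3{8m}\Big\}\quad(1\le j<m).$$
  Then $\mu(M)=1/m$, and the $I_j$ are disjoint, each of measure $3/(4m)$.

  If $s\in I_j$ and $i\in B_l$, then $kx_i^{(1)}$ is at distance less than $1/(2m)$ from $(l-j)/m$ modulo $1$. Thus $x_i\in M$ if and only if $l=j$. So for $s\in I_j$, the true labels of $E_0\cup M$ are exactly those of the $B_j$-forged run, up to time $n_{m-1}$.

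- *Conclusion.* By (3) and the disjointness of the $I_j$,
  $$p_N(E_0\cup M)\ge(m-1)\Big(\frac3{4m}-\frac1{4m}\Big)=\frac{m-1}{2m}\ge\frac13 .$$
  This contradicts (2). $\square$

It remains to prove the lemma.

**Lemma 2.3 (Late labels can force an alarm)** *Assume (B), and fix a Borel set $E_0$. For every $L$ and $\varepsilon>0$, there are $n>L$ and $B\subset(L,n]$ such that the $B$-forged run raises an alarm at time $n$ with probability at least $1-\varepsilon$.*

**Proof:** Take a closed set $C\subset D$ with $\mu(C)>1/2$ that contains none of $y_1,\dots,y_L$.

- For each fixed $u$, by (B), the labels of $E_0\cup(C+u)$ almost surely cause an alarm at every large time. By Fubini's theorem, this holds for almost every pair $(s,u)$, and almost every seed of the learner.

- The substitution $u=s+t$ preserves the measure on $D^2$. So, by Fubini's theorem again, for almost every fixed $t$ the labels
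  $$1_{E_0\cup(C+s+t)}(y_i+s)=\max\big(1_{E_0}(x_i),\,1_{C+t}(y_i)\big)$$
  almost surely cause an alarm at every large time.

- Fix such a $t$, so close to $0$ that $C+t$ still avoids $y_1,\dots,y_L$. Choose $n>L$ for which an alarm at time $n$ has probability at least $1-\varepsilon$. Take $B=\{i\le n:y_i\in C+t\}$. $\square$

**Corollary 2.4 (The Claim is false)** *For every $d\ge1$, there is a computable sequence with $h_n=O(n^{-1/d})$ and $\Delta_n=O((\log n)^d/n)$ whose random shift is not UC.*

**Proof:** For $i=\sum_r a_rb^r$ written in base $b$, let $\phi_b(i)=\sum_r a_rb^{-r-1}$. Let $b_1<\dots<b_d$ be the first $d$ primes. The Halton sequence $v_i=(\phi_{b_1}(i),\dots,\phi_{b_d}(i))$ has discrepancy $O((\log n)^d/n)$ [Hal60]. Put

$$y_i=v_i+(e^{-i},0,\dots,0)\bmod1 .$$

- *Independence.* The $v_i$ are rational and $e$ is transcendental, so Theorem 2.2 applies.

- *Discrepancy.* At most $\log n$ points move by more than $1/n$. Shrinking or enlarging the first side of a box by $1/n$ at each end shows that the discrepancy increases by at most $(2+\log n)/n$.

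- *Dispersion.* For $n\ge2$, let $q_j$ be the largest power of $b_j$ not exceeding $(n/2)^{1/d}$. The integer $\lfloor q_j\phi_{b_j}(i)\rfloor$ is a bijective function of $i\bmod q_j$. By the Chinese remainder theorem, the $v_i$ with $n/2<i\le n$ meet every cell of the $q_1\times\dots\times q_d$ grid. Hence $h_n\le b_d(2/n)^{1/d}+e^{-n/2}$. $\square$

Statement (1) also fails for this sequence. Otherwise the rule "raise an alarm when most labels equal $1$" would satisfy both (A) and (B).

## 3 Corrected statements, with a two-seed sampling method

We now change in turn (i) the mode of convergence, (ii) the sampler, (iii) the class of sequences. Note that $h_n\to0$ exactly when $(y_i)$ is dense, which is weaker than either hypothesis of the Claim.

### 3.1 Convergence in mean

Let $\omega_f(h)=\sup_{\|t\|_\infty\le h}\|f(\cdot+t)-f\|_2^2$. Translation is continuous in $L^2$, so $\omega_f(h)\to0$ as $h\to0$. The following is a regression counterpart of [HR23, Example 2.8].

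**Theorem 3.1 (One shift is enough in mean)** *Let $x_i=y_i+s$. Let $f_n$ be the 1-nearest-neighbor rule for the sup-distance on the torus, with ties broken by smallest index. For every measurable $f:D\to[0,1]$,*
$$\mathbb E\|f_n-f\|_2^2\le\omega_f(h_n).$$
*In particular, the left side tends to $0$ whenever $(y_i)$ is dense.*

**Proof:** Let $\pi(u)$ be the nearest neighbor of $u$ among $y_1,\dots,y_n$. Then $f_n(s+u)=f(s+\pi(u))$, and $\pi(u)$ is within $h_n$ of $u$. By Fubini's theorem,
$$\mathbb E\|f_n-f\|_2^2=\int_D\int_D\big(f(s+\pi(u))-f(s+u)\big)^2\,ds\,du\le\omega_f(h_n).\qquad\square$$

The learner of [TGM] measures distances in the cube. It agrees with this one at points farther than $h_n$ from the boundary, so it satisfies the same bound with an extra term $2dh_n$.

### 3.2 A sampler with two seeds

Draw $s$ and $s'$ independently and uniformly in $D$, and sample in rounds. Round $k\ge1$ has length $\ell_k=2^{2^k}$ and outputs

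$$y_i+s+ks',\qquad i=1,\dots,\ell_k.$$

The shifts $s+ks'$ are the standard two-point construction of pairwise independent variables [CG89].

**Theorem 3.2 (Two seeds are enough)** *If $(y_i)$ is dense, this sampler is UC. Moreover, for all $s,s'$, its output inherits from $(y_i)$ each of the following properties: dispersion $O(n^{-1/d})$, discrepancy $o(1)$, discrepancy $O((\log n)^d/n)$.*

**Proof:** Let $g_k$ be the nearest-neighbor estimate built from round $k$ alone, and let $Z_k=\|g_k-f\|_2^2\in[0,1]$. After $K\ge1$ complete rounds, the learner outputs $\frac1K\sum_{k\le K}g_k$. By convexity, its squared error is at most $\bar Z_K=\frac1K\sum_{k\le K}Z_k$.

- Each $s+ks'$ is uniform and independent of $s'$. Theorem 3.1 gives $\mathbb EZ_k\to0$, so $\mathbb E\bar Z_K\to0$.

- For $l\ne k$, the vector $(l-k)s'$ is uniform and independent of $s+ks'$. So the shifts, and hence the $Z_k$, are pairwise independent. Thus $\operatorname{Var}\bar Z_K\le1/K$.

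- By Chebyshev's inequality and the Borel–Cantelli lemma, $\bar Z_{j^2}\to0$ almost surely. For $j^2\le K\le(j+1)^2$ we have $\bar Z_K\le4\bar Z_{(j+1)^2}$. This proves UC.

For the second assertion, suppose the first $n$ outputs consist of $K\ge1$ complete rounds and $r$ further points. Then $n\le2\ell_K+r$, so they contain a translate of $\{y_1,\dots,y_{\lceil n/3\rceil}\}$. Their dispersion is therefore at most $h_{\lceil n/3\rceil}$.

Their discrepancy is at most $\frac1n\big(\sum_{k\le K}\ell_k\Delta_{\ell_k}+r\Delta_r\big)$, with the last term omitted if $r=0$. This tends to $0$ if $\Delta_n$ does. It is $O((\log n)^d/n)$ if $\Delta_n$ is, because $\sum_{k\le K}2^{kd}=O((\log n)^d)$. $\square$

### 3.3 Some sequences for which one shift works

When a strong law such as (1) does hold, even along a subsequence, a histogram suffices. See [Han21] for a general theory of learning from dependent samples under conditions of this kind.

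**Theorem 3.3 (One shift is enough for structured sequences)** *The sampler $x_i=y_i+s$ is UC in each of the following cases:*

- *(Kronecker sequences) $y_i=i\alpha$, with $1,\alpha_1,\dots,\alpha_d$ linearly independent over $\mathbb Q$.*
- *(Nested lattices) The $y_i$ are distinct and dense, and $G_k=\{y_1,\dots,y_{N_k}\}$ is a subgroup of $D$ for each term of a computable increasing sequence $(N_k)$. An example is the van der Corput sequence $y_i=\phi_2(i-1)$, with $N_k=2^k$.*

**Proof:** In the first case put $N_k=k$. In both cases, for every bounded Borel $\psi$,

$$\frac1{N_k}\sum_{i\le N_k}\psi(x_i)\to\int\psi\quad\text{almost surely.}\tag{4}$$

In the first case, this is Birkhoff's theorem for an ergodic rotation. In the second, it is Jessen's theorem [Jes34], with its usual martingale proof. The average is the conditional expectation of $\psi$ given the $G_k$-invariant sets, so it converges by the reverse martingale theorem. The limit is invariant under a dense subgroup, hence equals $\int\psi$.

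At time $N_k$, take the largest $q\le k$ such that each of the $q^d$ grid cubes of side $1/q$ contains at least $N_k/(2q^d)$ sample points. Let $H_k\psi$ equal, on each cube, the mean of $\psi$ over the sample points in that cube. The learner outputs $H_kf$ until time $N_{k+1}$.

- By (4) applied to all grid cubes, $q\to\infty$ almost surely. So $H_kg\to g$ uniformly for continuous $g$.

- By the choice of $q$, we have $\|H_k\psi\|_1\le\frac2{N_k}\sum_{i\le N_k}|\psi(x_i)|$.

Taking $\psi=f-g$ with $g$ continuous and using (4), we get $\limsup_k\|H_kf-f\|_1\le3\|f-g\|_1$ almost surely. Let $g$ run through a sequence converging to $f$ in $L^1$. Since $|H_kf-f|\le1$, convergence in $L^2$ follows. $\square$

## 4 Conclusion

- Theorem 2.4 of [TGM] is false as stated, and no other choice of learner repairs it.
- For convergence in mean, one shift of any dense sequence suffices.
- For almost sure convergence, the arithmetic of the sequence matters. The shifted van der Corput sequence is UC, but it ceases to be after its $i$-th point is moved by $e^{-i}$.
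- With two seeds, the intended message of [TGM] holds: low discrepancy is compatible with universal consistency.

We have not decided whether one shift suffices for the unperturbed Halton or Niederreiter sequences in dimension $d\ge2$.
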